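\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\title{\LARGE \bf A Short Convergence Proof for Maximum A Posteriori Learning in Demand Competition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two firms compete through their inventories. Each estimates the other's order from its own sales by the Maximum A Posteriori (MAP) rule and plays a best response. Rakhshan stated that the orders converge to the Nash equilibrium when the demand densities are continuous. We show that this is false in general. We then give a short proof of almost sure convergence under two further assumptions: the densities are log-concave, and every order that a firm may place can sell out against the rival's equilibrium order. Both hold in Rakhshan's example, and neither can be deleted.
\end{abstract}

\section{INTRODUCTION}

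Two firms sell the same product period after period. Each stocks up before demand is known, and a share of the customers turned away by one firm tries the other. A firm knows its own costs and both demand distributions, but it sees only its own sales. It treats the rival's order as an unknown constant, starts from a uniform prior, and always responds optimally to a mode of its posterior.

The main theorem of Rakhshan \cite{R} states that, for continuous demand densities, this process converges to the Nash equilibrium. \emph{That statement is false, so it cannot be proved at its stated strength.} Example 2 below satisfies its hypotheses and fails to converge with positive probability, however ties are broken. The gap lies in Proposition 2 of \cite{R}. The argument there compares each stage's likelihood with that of the action played at that stage, and then treats these changing actions as a single parameter value. It also overlooks observations of zero likelihood.

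We prove convergence of actions and beliefs under the added assumptions (A1) and (A2) of Section II. The idea is to compare the real sales with the sales that the same demands would have produced against a \emph{constant} rival. For those sales the firm's model is correct, and a geometric series shows that it learns. A single inclusion between limit sets then replaces the induction on nested intervals in \cite{R}. No law of large numbers and no result of \cite{R} is needed.

The one-stage game and the uniqueness of its equilibrium are studied in \cite{P,NR}, and learning from uncensored demand in \cite{ZAA}. The present process is an instance of misspecified learning \cite{EP}. Our tools have earlier sources. Trapping limit points by best responses goes back to Milgrom and Roberts \cite{MR}. Related bounds on long-run beliefs appear in \cite{HKS}, and \cite{FII} combines powers of likelihood ratios with iterated elimination. Lemma 1(c) is an instance of the composition formula of total positivity \cite{K}; for the related monotonicity of likelihood estimators, see \cite{BM}. Lemma 2 is Wald's consistency argument \cite{W} in Hellinger form. We prove everything that we take from these works.

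\subsection{Notation}
Throughout, $\{i,j\}=\{1,2\}$ and $x^+=\max(x,0)$.
\begin{itemize}
\item $d_1,d_2\ge0$: independent local demands, with densities $f_i$ and distribution functions $F_i$.
\item $l_i<u_i\le\infty$: the endpoints of the support of $d_i$.
\item $\alpha_i\in[0,1]$: the share of $j$'s unmet demand that moves to $i$.
\item $D_i(\theta)=d_i+\alpha_i(d_j-\theta)^+$: the total demand of $i$ when $j$ orders $\theta$.
\item $Q_i(\cdot|\theta)$ and $q_i(\cdot|\theta)$: its distribution function and density.
\item $r_i,c_i,h_i>0$: unit price, ordering cost and holding cost. We take $r_i>c_i$, since otherwise ordering nothing is optimal.
\item $\rho_i=(r_i-c_i)/(r_i+h_i)\in(0,1)$.
\end{itemize}

\subsection{One-Stage Game}
The payoff to player $i$ from ordering $y\ge0$ against $\theta$ is
\[
E\big[r_i\min(y,D_i(\theta))-h_i(y-D_i(\theta))^+\big]-c_iy .
\]
Its derivative in $y$ is $(r_i+h_i)(\rho_i-Q_i(y|\theta))$. Suppose that the supports of $d_1,d_2$ are intervals, as they are under (A1). Then so is the support of $D_i(\theta)$, and the best response $B_i(\theta)$ is the unique solution of $Q_i(y|\theta)=\rho_i$.

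Put $b_i=F_i^{-1}(\rho_i)$. Since $d_i\le D_i(\theta)\le D_i(0)$,
\begin{equation}\label{range}
l_i<b_i<u_i,\qquad b_i\le B_i(\theta)\le B_i(0),
\end{equation}
and $B_i(\theta)=b_i$ for $\theta\ge u_j$. Moreover, if $\alpha_i>0$ and $l_i<y<u_i$, then
\begin{equation}\label{strict}
F_j(\theta)<F_j(\theta')\ \Longrightarrow\ Q_i(y|\theta)<Q_i(y|\theta').
\end{equation}
Indeed, $Q_i(y|\theta)=E\,F_i(y-\alpha_i(d_j-\theta)^+)$. Passing from $\theta$ to $\theta'$ never lowers the integrand, and raises it when $\theta<d_j<\theta'$.

A Nash equilibrium is a pair with $y_i^*=B_i(y_j^*)$ for both $i$.

\subsection{Repeated Game}
Player $i$ starts from the uniform density $\pi_i^0$ on an interval $[0,a_j]$ containing $y_j^*$. Stage $n\ge1$ has three steps.
\begin{enumerate}
\item Player $i$ picks a maximizer $\theta_i^n$ of $\pi_i^{n-1}$ and orders $y_i^n=B_i(\theta_i^n)$. Ties are broken by any rule that does not anticipate future demands.
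\item Local demands are drawn independently of the past. Writing $D_i^n(\cdot)$ for the resulting total demand, player $i$ sells $s_i^n=\min(y_i^n,D_i^n(y_j^n))$.
\item Player $i$ forms the posterior $\pi_i^n$ by Bayes' rule.
\end{enumerate}

\section{LEARNING MODEL}

Let $\nu_y$ be Lebesgue measure on $[0,y)$ plus a unit mass at $y$. The sales from an order $y$ against $\theta$ have $\nu_y$-density
\[
p_i(s|\theta,y)=\begin{cases}q_i(s|\theta),&s<y,\\ 1-Q_i(y|\theta),&s=y,\end{cases}
\]
where $q_i(s|\theta)=E f_i(s-\alpha_i(d_j-\theta)^+)$. Thus $\pi_i^n$ is proportional, on $[0,a_j]$, to
\[
L_i^n(\theta)=\prod_{m=1}^n p_i(s_i^m|\theta,y_i^m).
\]
Our assumptions, for $i=1,2$, are the following.
\begin{itemize}
\item[(A1)] The density $f_i$ is log-concave.
\item[(A2)] $Q_i(B_i(0)\,|\,y_j^*)<1$.
\end{itemize}
Assumption (A1) covers uniform, exponential and truncated normal demands, and gamma demands with shape at least one. Assumption (A2) says that even the largest order can sell out against $y_j^*$. It is automatic when $d_i$ is unbounded.

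\medskip
\textbf{Example 1} (from \cite{R}): Let the demands be uniform on $[0,1]$, with $\alpha_i=1$, $r_i=4$, $h_i=0.6$, $c_1=2$ and $c_2=1$. The equilibrium solves $y_i=\rho_i+(1-y_j)^2/2$ and is approximately $(0.455,0.801)$. We have
\begin{align*}
B_1(0)&=\sqrt{20/23}<2-y_2^*,\\
B_2(0)&=2-\sqrt{16/23}<2-y_1^*.
\end{align*}
Since $D_i(y_j^*)$ has support $[0,2-y_j^*]$, both assumptions hold.

\medskip
\textbf{Example 2}: Let both densities be $f(x)=6x(1-x)$ on $[0,1]$ and zero elsewhere. Take $\alpha_i=a_i=1$, $r_i=99$ and $c_i=h_i=1$. The densities are continuous, (A1) holds, and the equilibrium is unique. Yet, for every tie-breaking rule, $\liminf_n y_1^n>y_1^*$ with positive probability. The reason is that player 1 can make an early sale that would be impossible against $y_2^*$, after which its posterior vanishes near $y_2^*$ forever.

\medskip
\textbf{Example 3}: In Example 2, replace $f$ by $(f+g)/2$, where $g$ is a continuous density with support $[4,\infty)$. Take $r_i=50$, $c_i=1$ and $h_i=150$. Now (A2) holds, the equilibrium is still unique, and convergence fails in the same way.

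\medskip
Examples 2 and 3 are verified in the Appendix. Each refutes the theorem as stated in \cite{R}. Together they show that neither assumption suffices alone.

\section{CONVERGENCE TO THE NASH EQUILIBRIUM}

Proposition 1 says that best responses cannot sustain a nontrivial range of orders.

\medskip
\textbf{Proposition 1}: Assume (A1). Each $B_i$ is nonincreasing and $1$-Lipschitz, and there is a unique equilibrium $(y_1^*,y_2^*)$. If compact intervals $I_1\ni y_1^*$ and $I_2\ni y_2^*$ satisfy $I_i\subset B_i(I_j)$ for both $i$, then each is a single point.

\medskip
Proposition 2 says that beliefs abandon any value that sales can distinguish from the rival's long-run orders. From now on, $I_j$ is the smallest interval containing $y_j^*$ and all limit points of $(y_j^n)$. It is random and compact, and it lies above $l_j$ by (\ref{range}).

\medskip
\textbf{Proposition 2}: Assume (A1), (A2) and $\alpha_i>0$. Almost surely, every $\theta_0\in[0,a_j]$ with $F_j(\theta_0)\notin F_j(I_j)$ has a neighborhood on which $\pi_i^n\to0$ uniformly.

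\medskip
Both propositions are proved in the Appendix.

\medskip
\textbf{Theorem}: Assume (A1) and (A2). For every tie-breaking rule, $(y_1^n,y_2^n)\to(y_1^*,y_2^*)$ almost surely. If also $\alpha_i>0$ and $y_j^*<u_j$, then almost surely $\theta_i^n\to y_j^*$ and $\pi_i^n$ converges weakly to the point mass at $y_j^*$.

\medskip
\emph{Proof:} We show that $I_i\subset B_i(I_j)$. This is clear if $\alpha_i=0$, because $B_i$ is then constant.

Let $\alpha_i>0$. Every limit point of $(y_i^n)$ equals $B_i(\theta_0)$ for some limit point $\theta_0$ of $(\theta_i^n)$. A density on $[0,a_j]$ is at least $1/a_j$ at its mode, so Proposition 2 gives $F_j(\theta_0)=F_j(x)$ for some $x\in I_j$. As $x>l_j$, either $\theta_0=x$ or both are at least $u_j$. In either case $B_i(\theta_0)=B_i(x)$. Hence the interval $B_i(I_j)$ contains every limit point of $(y_i^n)$, as well as $y_i^*$, and so it contains $I_i$.

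Proposition 1 now gives $I_i=\{y_i^*\}$ for both $i$, so the actions converge.

If $y_j^*<u_j$, then $F_j(\theta_0)\ne F_j(y_j^*)$ for all $\theta_0\ne y_j^*$. By Proposition 2 and compactness, $\pi_i^n\to0$ uniformly outside each neighborhood of $y_j^*$. Both claims about beliefs follow. \hfill$\blacksquare$

\medskip
The extra conditions for beliefs exclude only the cases in which sales cannot distinguish $y_j^*$ from a larger order.

\section{CONCLUSIONS}

Continuity of the demand densities does not guarantee that MAP learners reach the Nash equilibrium. Under (A1) and (A2) they do, and the proof reduces to a comparison with a constant rival and one inclusion of intervals. Neither assumption can be deleted, but we do not claim that they are necessary in every instance. In particular, we leave open whether everywhere positive densities suffice without log-concavity.

\section{APPENDIX}

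\subsection{Proof of Proposition 1}
For $\delta>0$ we have $D_i(\theta+\delta)\le D_i(\theta)\le D_i(\theta+\delta)+\delta$. Taking quantiles gives $0\le B_i(\theta)-B_i(\theta+\delta)\le\delta$. The continuous map $B_1\circ B_2$ of $[0,B_1(0)]$ into itself has a fixed point, so an equilibrium $(y_1^*,y_2^*)$ exists. We may choose $i$ with $y_i^*<u_i$, because $y_j^*\ge u_j$ forces $y_i^*=b_i$.

Let $I_1,I_2$ be intervals as in the statement. The inclusions and the Lipschitz bound give them a common length $\delta$. Suppose that $\delta>0$, and write $I_j=[\theta,\theta+\delta]$ and $z=B_i(\theta+\delta)$. Then $\theta>l_j$ and $l_i<z\le y_i^*<u_i$. The event $\{D_i(\theta)\le z+\delta\}$ contains the disjoint events
\[
\{D_i(\theta+\delta)\le z\},\qquad\{d_j\le\theta,\ z<d_i\le z+\delta\}.
\]
The first has probability $\rho_i$ and the second has positive probability. Hence $B_i(\theta)<z+\delta$. So $B_i(I_j)$ is shorter than $\delta$ and cannot contain $I_i$, a contradiction.

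Finally, if $(y_1',y_2')$ is any equilibrium, the intervals with endpoints $y_i^*,y_i'$ satisfy the inclusions. Thus $y_i'=y_i^*$. \hfill$\blacksquare$

\subsection{Proof of Proposition 2}
Fix $i$ and drop it from $p_i,L_i^n,s_i^m,y_i^m$.

\medskip
\textbf{Lemma 1}: Under (A1) the following hold.
\begin{itemize}
\item[(a)] $p(s|\theta,y)$ is continuous in $\theta$, uniformly in $(s,y)$.
\item[(b)] The set $\{\theta:p(s|\theta,y)>0\}$ is an interval.
\item[(c)] If $(s'-s)(\theta-\gamma)\ge0$, then
\[
p(s|\gamma,y)\,p(s'|\theta,y)\le p(s|\theta,y)\,p(s'|\gamma,y).
\]
\item[(d)] If (A2) also holds, then almost surely $L^n(y_j^*)>0$ for all $n$.
\end{itemize}
By (a) and (d), the posteriors and their modes always exist.

\medskip
\emph{Proof:} Substituting $t=d_j-\theta$ gives
\[
p(s|\theta,y)=\int_{\mathbb R}k(s,t)f_j(t+\theta)\,dt,
\]
where $k(s,t)=f_i(s-\alpha_it^+)$ for $s<y$, and $k(y,t)=\int_y^\infty f_i(z-\alpha_it^+)\,dz$.

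(a) A log-concave density is bounded, so $k$ is bounded uniformly in $y$. Translation is continuous in $L^1$, and the claim follows.

(b) The sets $\{t:k(s,t)>0\}$ and $\{f_j>0\}$ are intervals. The integral is positive exactly when the interior of the first, shifted by $\theta$, meets the interior of the second. Such $\theta$ form an interval.

(c) By symmetry, let $s<s'$ and $\gamma<\theta$. The left side minus the right side is the integral over $t<t'$ of
\begin{multline*}
\big[k(s,t)k(s',t')-k(s,t')k(s',t)\big]\\
\times\big[f_j(t+\gamma)f_j(t'+\theta)-f_j(t+\theta)f_j(t'+\gamma)\big].
\end{multline*}
For a log-concave $f$ and fixed $x+x'$, the product $f(x)f(x')$ is nonincreasing in $|x-x'|$. So the second bracket is nonpositive, and the first is nonnegative when $s'<y$. For $s'=y$, integrate the latter inequality, with $z$ in place of $s'$, over $z\ge y$.

(d) Since $y_j^*>l_j$, the support of $D_i(y_j^*)$ is an interval starting at $l_i$. By (A2) it extends beyond $B_i(0)$, and $q_i(\cdot|y_j^*)$ is positive in its interior. Almost surely every sale lies in $(l_i,B_i(0)]$, so every factor of $L^n(y_j^*)$ is positive. \hfill$\blacksquare$

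\medskip
For a constant $\gamma\ge0$, define the comparison sales $\tilde s^m=\min(y^m,D_i^m(\gamma))$, using the actual orders and local demands. Given everything up to the choice of the stage-$m$ orders, $\tilde s^m$ has density $p(\cdot|\gamma,y^m)$.

\medskip
\textbf{Lemma 2}: Assume (A1) and $\alpha_i>0$, and fix $\gamma$ and $N$. Almost surely,
\[
Z^n(\theta):=\prod_{m=N+1}^n\frac{p(\tilde s^m|\theta,y^m)}{p(\tilde s^m|\gamma,y^m)}\longrightarrow0
\]
uniformly on compact subsets of $\{\theta:F_j(\theta)\ne F_j(\gamma)\}$.

\medskip
\emph{Proof:} Fix $\theta_1$ in this set. By (\ref{strict}), the numbers $w=Q_i(b_i|\theta_1)$ and $w'=Q_i(b_i|\gamma)$ differ. Hence, for small $\eta>0$,
\[
\kappa:=\sqrt{ww'}+\sqrt{(1-w)(1-w')}+\sqrt{\eta(1+B_i(0))}<1.
\]
For every $y\in[b_i,B_i(0)]$,
\[
\int\sqrt{\big(p(s|\theta_1,y)+\eta\big)\,p(s|\gamma,y)}\;d\nu_y(s)\le\kappa .
\]
To see this, use $\sqrt{p+\eta}\le\sqrt p+\sqrt\eta$. Apply Cauchy--Schwarz to the first resulting integral on $[0,b_i)$ and on $[b_i,y]$ separately, and to the second on all of $[0,y]$.

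Let $W^n$ be the product $Z^n(\theta_1)$ with $\eta$ added to each numerator. Conditioning stage by stage gives $E\sqrt{W^n}\le\kappa^{n-N}$. So $\sum_n\sqrt{W^n}<\infty$ and $W^n\to0$ almost surely. By Lemma 1(a), $Z^n\le W^n$ on a nonrandom neighborhood of $\theta_1$. Countably many such neighborhoods cover the set. \hfill$\blacksquare$

\medskip
We now prove Proposition 2. By Fubini's theorem, almost surely the conclusion of Lemma 2 holds for all $N$ and almost every $\gamma$. Fix such an outcome, on which Lemma 1(d) also holds.

Let $F_j(\theta_0)\notin F_j(I_j)$. By continuity of $F_j$, choose a compact interval $V$ that is a neighborhood of $\theta_0$ in $[0,a_j]$, and a nonempty open interval $J$ between $I_j$ and $V$, with $F_j(J)\cap F_j(V)=\emptyset$. Since $y_j^*\in I_j$, we have $J\subset[0,a_j]$.

Put $M^n=\max_V L^n$. If some $M^n$ is zero, so are all later ones, and we are done. Otherwise each $L^n$ is positive at $y_j^*$ and somewhere in $V$. By Lemma 1(b), it is positive on $J$.

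Take $\gamma\in J$ outside the exceptional null set. There is an $N$ such that $\gamma$ lies between $y_j^m$ and $V$ for all $m>N$. Sales are nonincreasing in the rival's order, so $(s^m-\tilde s^m)(\theta-\gamma)\ge0$ for $m>N$ and $\theta\in V$. Lemma 1(c) gives the key comparison
\[
\frac{p(s^m|\theta,y^m)}{p(s^m|\gamma,y^m)}\le\frac{p(\tilde s^m|\theta,y^m)}{p(\tilde s^m|\gamma,y^m)} .
\]
Multiplying over $N<m\le n$ and using Lemma 2,
\[
\frac{M^n}{L^n(\gamma)}\le\frac{M^N}{L^N(\gamma)}\,\max_V Z^n\longrightarrow0 .
\]
This holds for almost every $\gamma\in J$. By Fatou's lemma, $\int_J L^n(\gamma)\,d\gamma/M^n\to\infty$. Therefore
\[
\max_V\pi_i^n\le M^n\Big/\int_J L^n(\gamma)\,d\gamma\longrightarrow0 .\qquad\blacksquare
\]

\subsection{Verification of Examples 2 and 3}
In Example 2 the players share $F,Q,q,B$ and $\rho=0.98$. By Proposition 1 and symmetry, the unique equilibrium is $(y^*,y^*)$ with $y^*<1$. Every best response exceeds the median $1/2$. Also
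\[
P(d_1+d_2>3/2)\ge P(d_1>3/4)^2=(5/32)^2>0.02,
\]
so $3/2<B(0)<2$. By (\ref{strict}), $B(\theta)>y^*$ for $\theta<y^*$, and $B(\theta)<y^*$ for $y^*<\theta\le1$. Sales lie in $(0,2)$, so $L_i^n(0)>0$ and the posteriors are always defined.

\emph{Stage 1.} Condition on the first orders, whatever they are, and let $\varepsilon>0$ be small. With positive probability, $d_2<\varepsilon$ and
\[
d_1\in\begin{cases}(y_1^1,\,y_1^1+\varepsilon)&\text{if }y_1^1<1,\\ (1-\varepsilon,\,1)&\text{if }y_1^1\ge1.\end{cases}
\]
Player 2 then sells some $s<2\varepsilon$, less than its order. Since $f$ increases on $[0,1/2]$, we have $q(s|\theta)\le f(s)F(\theta+s)$, while $q(s|1)=f(s)$. Hence $\theta_2^2\ge1-2\varepsilon$.

If $y_1^1<1$, player 1 sells out. Its likelihood $1-Q(y_1^1|\theta)$ is strictly decreasing on $[0,1]$ by (\ref{strict}), so $\theta_1^2=0$. If $y_1^1\ge1$, player 1 sells $d_1$, less than its order. As $\varepsilon\to0$, its likelihood tends uniformly to
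\[
q(1|\theta)=\int f(t)f(t+\theta)\,dt .
\]
By Cauchy--Schwarz this has its only maximum at $\theta=0$, so $\theta_1^2\to0$. In both cases, a small enough $\varepsilon$ gives $y_1^2>3/2$ and $y_2^2<y^*$.

\emph{Stage 2.} The total demand of player 1 now has support $[0,2-y_2^2]$. With positive probability it takes a value $s$ with
\[
2-y^*<s<\min(3/2,\,2-y_2^2),
\]
and player 1 sells exactly $s$, less than its order. But $q(s|\theta)=0$ for all $\theta\in[2-s,1]$. Every later estimate of player 1 is therefore below $2-s<y^*$, and
\[
y_1^n\ge B(2-s)>y^*\quad\text{for all }n\ge3 .
\]

In Example 3, for $\theta\le2$, total demand is below $2$ only when both local demands come from $f$. So on $[0,2)$ the functions $Q(\cdot|\theta)$ and $q(\cdot|\theta)$ are those of Example 2 divided by four. The same is true of $\rho=0.245$. Best responses to $\theta\le2$ are unchanged, and no best response exceeds $B(0)<2$. Hence the equilibrium is unchanged and unique.

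The likelihood of a sale below the order changes by a constant factor. The likelihood of selling out an order $y<1$ is still strictly decreasing on $[0,1]$. The two stages above therefore give the same conclusion. Finally, (A2) holds because the demands are unbounded. \hfill$\blacksquare$

\end{document}
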